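\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Fro}{\mathrm{Fro}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\trunc}{\texttt{trunc}}
\newcommand{\prony}{\texttt{prony}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Black-Box Compression of Rank-Structured Matrices with Arbitrary Tessellations}
\author{Claude}
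\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of matrix-vector products needed to reconstruct a rank-structured matrix is determined, up to an absolute constant, for every rank structure. It is governed by a density $\rho$, the largest number of free parameters in a submatrix per row and column of that submatrix. At least $\rho$ products with the matrix and its transpose are necessary, and $4\rho+1$ Gaussian products suffice. For an arbitrary tessellation into low-rank blocks, with no hierarchy or geometry assumed, a polynomial-time algorithm reaches any prescribed accuracy from at most $8\rho+3$ products chosen in advance. A second algorithm accepts any $N\times N$ matrix and returns a near-optimal approximation with the given tessellation, using Gaussian test matrices and a number of products within a factor $O(\log^2N)$ of the minimum. In comparison, there are tessellations with $\rho\le2$ on which peeling with graph coloring needs more than $N^{1/3}$ products.
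\end{abstract}

\section{Introduction}\label{sec:intro}

We determine how many matrix-vector products it takes to compress a matrix with a given rank structure. An $N\times N$ matrix $A$ is tessellated into blocks, and a bound on the rank of each block is known. The only access to $A$ is through products
\[
Y=A\Omega\qquad\text{and}\qquad Z=A^*\Psi,
\]
and the task is to find the low-rank factors while keeping the total number of columns of $\Omega$ and $\Psi$ small. The problem arises in sparse direct solvers, in the multiplication of integral operators, and in operator learning, where the products tend to dominate the cost.

The peeling algorithm of Lin, Lu and Ying \cite{LLY} solves the problem for $\mathcal H$-matrices on regular trees. Levitt and Martinsson \cite{LM} set out to minimize the number of products for the particular structure at hand. They design test matrices by coloring a graph of conflicts between blocks, and they observe that this can be done for any tessellation. This raises two questions. What is the true minimum for a given structure? Can an efficient algorithm attain it?

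We answer both in terms of one quantity. For a class $\cF$ of matrices, let
\begin{equation}\label{eq:rho}
\rho=\max_{S,T}\ \frac{\dim\{A(S,T):A\in\cF\}}{|S|+|T|},
\end{equation}
where $S$ and $T$ are nonempty sets of row and column indices. Our results are the following.
\begin{enumerate}
\item For every class defined by rank bounds on submatrices, overlapping or not, exact recovery takes between $\rho$ and $4\rho+1$ products (Theorem~\ref{thm:exact}). This covers the $\mathcal H^1$, uniform $\mathcal H^1$ and $\mathcal H^2$ formats on every tree, as well as their sums and products.
\item For every tessellation, $8\rho+3$ products chosen in advance suffice to compute $A$ to any relative accuracy $\delta$, in time polynomial in $N$ and $\log(1/\delta)$. With $\rho/4$ products, even $\delta=1/20$ is out of reach (Theorem~\ref{thm:poly}). Nothing is assumed about the singular values or singular vectors of the blocks.
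\item For every tessellation and every matrix $A$, structured or not, a polynomial-time algorithm comes within a factor $1+\varepsilon$ of the best Frobenius error, up to an additive $2^{-N}\|A\|_\Fro$. It uses $O(w(\log N+\varepsilon^{-2}))$ Gaussian products (Theorem~\ref{thm:approx}). Here $w=\min\{R,\rho\log N\}$, and $R$ is the largest total rank of the blocks that meet one row or column.
\end{enumerate}

Coloring and peeling work by isolating a clean sample of each block. Section~\ref{sec:examples} shows that this can cost $N^{1/3}$ products when $19$ are enough. The algorithms presented here never isolate a block. The first rests on the observation that, after a steep random scaling of the rows and columns, the error in a rank-structured approximation is nearly a \emph{sparse} matrix whose pattern has density at most $\rho$. The second rests on an estimator that approximates any submatrix in the operator norm from one two-sided Gaussian sketch of the whole matrix.

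\begin{remark}[Related work]
The closest result is due to Musco and Ramesh \cite{MR}. For a known sparsity pattern, which is a tessellation into $1\times1$ blocks, they show that the degeneracy of the pattern determines the cost of recovery within a factor $2$, and the cost of approximation within a factor $O(\varepsilon^{-1}\log N)$. Degeneracy is within a constant factor of $\rho$ in that case, and their bounds there are sharper than ours. We use their two ideas of counting parameters in a submatrix and of eliminating a sparse row or column at a time. The new difficulty is that the classes considered here are nonlinear, and the relevant sparse pattern depends on the unknown matrix. Parameter counting also appears in \cite{HT}, and gaps between coloring and Gaussian sampling for sparse matrices appear in \cite{Afixed,MR}.

For blocks of low rank, the earlier results known to us concern specific formats; see \cite{LLY,LM,LMhbs,HT}. For HODLR matrices of rank $k$, Chen et al.\ \cite{Chen} obtain a $(1+\varepsilon)$-approximation, with no additive term, from $O(k\varepsilon^{-3}\log^4N)$ products. Yesypenko \cite{Y} proves a quasi-optimal bound for strongly admissible $\mathcal H^2$ matrices. The general bounds of Amsel et al.\ \cite{Aquery} depend on the size of the class alone, and are no better than about $\sqrt N$ for a class with $N$ parameters. Identifiability of points on a variety from generic scalar measurements is treated in \cite{GGU}. Other tools are credited where they are used.
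\end{remark}

Section~\ref{sec:prelim} collects the tools we need, and Section~\ref{sec:formats} defines the matrix classes. Section~\ref{sec:main} contains the theorems, algorithms and proofs. Section~\ref{sec:examples} compares the results with graph coloring on two examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Matrices are real, $N\ge2$, $[N]=\{1,\dots,N\}$, and logarithms are to base $2$. We write $A^*$ for the transpose, $A^\dagger$ for the pseudoinverse, and $A(S,T)$ for a submatrix. The operator norm, Frobenius norm and largest absolute entry are $\|A\|$, $\|A\|_\Fro$ and $\|A\|_{\max}$. A \emph{line} is a row or a column. A \emph{Gaussian} matrix has independent standard normal entries. The letter $C$ and the $O$ notation stand for absolute constants.

A \emph{product} is one evaluation of $Ax$ or $A^*x$. Lower bounds apply to all Borel measurable algorithms, including adaptive and randomized ones. Running times count operations in exact real arithmetic, with the SVD available at its usual cost. Ties are broken by a fixed rule.

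\subsection{Semialgebraic sets}
A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We use three standard facts \cite[Ch.~2]{BCR}. A semialgebraic set has finitely many connected components. It is a finite disjoint union of semialgebraic real-analytic submanifolds, the largest of whose dimensions is its dimension. Its image under a polynomial map is semialgebraic and has no larger dimension.

\subsection{Gaussian test matrices}
For a fixed matrix $E$, a Gaussian vector $g$ and $0<u<1$,
\begin{equation}\label{eq:onevector}
\Prob(\|Eg\|<u\|E\|)\le u,\qquad \Prob(\|Eg\|>\|E\|_\Fro/u)\le u^2 .
\end{equation}
The first bound follows by projecting onto the top singular vector, and the second is Markov's inequality. One product $Ag_0$ therefore gives a number $\alpha=100\|Ag_0\|$ such that
\begin{equation}\label{eq:alpha}
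\|A\|\le\alpha\le1000\|A\|_\Fro\qquad\text{with probability at least }0.98 .
\end{equation}
Our algorithms return zero if $\alpha=0$.

Let $\Omega$ be an $N\times q$ Gaussian matrix and $\Delta=\Omega\Omega^*/q-I$. Koltchinskii and Lounici \cite{KL} prove that if $\|G\|\le1$, $\|G\|_\Fro^2\le r$ and $t\ge1$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KL}
\|G\Delta G^*\|\le C\Big(\sqrt{(r+t)/q}+(r+t)/q\Big).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $F$ be a fixed matrix with $N$ columns.
\begin{enumerate}
\item[(a)] If $Q$ is fixed, with $\|Q\|\le1$ and rank at most $n$, where $1\le n\le q$, then $\E\|F\Delta Q\|^2\le C(n\|F\|^2+\|F\|_\Fro^2)/q$.
\item[(b)] The least $\xi\ge0$ with $FF^*\preceq 2F\Omega\Omega^*F^*/q+\xi I$ satisfies $\E\xi\le C\|F\|_\Fro^2/q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $F\ne0$. For (a), put $\sigma^2=\|F\|^2+\|F\|^2_\Fro/n$, and form $G$ by stacking $F/(2\sigma)$ on $Q^*/2$. Integrating \eqref{eq:KL} with $r=n$ gives $\E\|G\Delta G^*\|^2\le Cn/q$, and $F\Delta Q/(4\sigma)$ is a submatrix of $G\Delta G^*$.

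For (b), let $\lambda=C_1\|F\|_\Fro^2/q$ with $C_1$ a large constant. Always $\xi\le\|F\|^2_\Fro$, so we may assume $q\ge C_1$. Apply \eqref{eq:KL} to $G=(FF^*+\lambda I)^{-1/2}F$ with $r=t=q/C_1$. With probability at least $1-e^{-q/C_1}$ we get $\|G\Delta G^*\|\le1/2$, which implies $\xi\le\lambda$. Hence $\E\xi\le\lambda+e^{-q/C_1}\|F\|^2_\Fro\le2\lambda$.
\end{proof}

\subsection{Recovering a sparse vector}
For $1\le s\le N$, let $W$ be the $N\times2s$ matrix with entries $W(j,a)=j^a$, $0\le a<2s$. We write $x\lesssim y$ for $x\le2^{N^{O(1)}}y$. The next lemma is Prony's method with a crude stability bound.

\begin{lemma}\label{lem:prony}
There is a deterministic polynomial-time map $\prony$ such that $\|\prony(W^*x+e)-x\|\lesssim\|e\|$ for every $e$ and every $x$ with at most $s$ nonzero entries.
\end{lemma}
\begin{proof}
A square Vandermonde matrix $V$ with distinct nodes in $[N]$ has a nonzero integer determinant, so $\|V\|\lesssim1$ and $\|V^{-1}\|\lesssim1$. Given $m=W^*x+e$, find a unit vector $(f_0,\dots,f_s)$ that solves the $s$ equations $\sum_cf_cm_{a+c}=0$, $0\le a<s$. With $f(z)=\sum_cf_cz^c$, these read
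\[
\sum_j x_jf(j)\,j^a=-\sum_cf_ce_{a+c}.
\]
Since $x$ has at most $s$ nonzero entries, $|x_jf(j)|\lesssim\|e\|$ for all $j$. Let $K$ consist of the $s$ indices with the smallest $|f(j)|$. For $j\notin K$, interpolation of $f$ on $K\cup\{j\}$ gives $1\lesssim|f(j)|$, and so $|x_j|\lesssim\|e\|$. Return the vector $\hat x$ supported on $K$ for which $W^*\hat x$ and $m$ agree in their first $s$ entries. Inverting the Vandermonde matrix on $K$ gives $\|\hat x-x\|\lesssim\|e\|$.
\end{proof}

\subsection{Reusing random samples}
We will iterate a randomized procedure many times with the same test matrices. The iterates then depend on the test matrices, which invalidates bounds proved for a fixed input. Rounding to a randomly shifted grid removes the dependence. This device is due to Saks and Zhou \cite{SZ}; see also \cite{HK}.

Given $h_0>0$, let $h_t=2^{-t}h_0$. Let $r_t$ round each entry of a matrix to the nearest point of $h_t(u_t+\mathbb Z)$, where the shifts $u_t$ are independent and uniform on $[0,1]$.

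\begin{lemma}\label{lem:reuse}
Fix $M\in\R^{N\times N}$ with $\|M\|_{\max}\le h_0$. Let $\Phi$ be a random map, independent of the shifts, such that for each $t<\tau$ and each fixed $X$ with $\|X-M\|_{\max}\le h_t$,
\begin{equation}\label{eq:step}
\Prob\big(\|\Phi(X,h_t)-M\|_{\max}>\eta h_t\big)\le\eta .
\end{equation}
Set $X_0=0$ and $X_{t+1}=r_{t+1}(\Phi(X_t,h_t))$, using one realization of $\Phi$ throughout. Then $\|X_\tau-M\|_{\max}\le h_\tau$ with probability at least $1-5\tau N^2\eta$.
\end{lemma}
\begin{proof}
The matrices $X_0^\circ=0$ and $X_t^\circ=r_t(M)$, $t\ge1$, are independent of $\Phi$, so \eqref{eq:step} applies to them. A given entry of $M$ is within $\eta h_t=2\eta h_{t+1}$ of a discontinuity of $r_{t+1}$ with probability at most $4\eta$. Outside an event of probability $\tau(\eta+4N^2\eta)$ we therefore have $r_{t+1}(\Phi(X_t^\circ,h_t))=X_{t+1}^\circ$ for all $t<\tau$. Then $X_t=X_t^\circ$ by induction.
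\end{proof}

\section{Rank-structured matrices}\label{sec:formats}

\begin{definition}[Format]
A \emph{format} is a nonempty semialgebraic set $\cF\subset\R^{N\times N}$ that is closed under replacing any row or column by zero. Its \emph{density} is the number $\rho$ in \eqref{eq:rho}.
\end{definition}

Any list of upper bounds on ranks of submatrices defines a format. Examples are the $\mathcal H^1$, uniform $\mathcal H^1$, $\mathcal H^2$, HODLR, HSS, block low-rank and butterfly matrices. Sums of matrices from two formats again make up a format, and so do products.

\begin{definition}[Tessellation]
A \emph{tessellation} is a partition of $[N]\times[N]$ into blocks $I_b\times J_b$, together with integers $0\le k_b\le\min(|I_b|,|J_b|)$, not all zero. The index sets are arbitrary. We write $A_b=A(I_b,J_b)$, and we let $\cM$ be the format of matrices with $\operatorname{rank}A_b\le k_b$ for all $b$.
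\end{definition}

Dense blocks and zero blocks are the two extreme choices of $k_b$. We let $\trunc(X)$ denote the result of truncating the SVD of each block $X_b$ to $k_b$ terms. It is a nearest point to $X$ in $\cM$ in the Frobenius norm.

The $x\times y$ matrices of rank at most $k$ form a set of dimension $d_k(x,y)=xy-(x-k)_+(y-k)_+$, which satisfies
\begin{equation}\label{eq:dk}
\max\{x\min(k,y),\,y\min(k,x)\}\le d_k(x,y)\le x\min(k,y)+y\min(k,x).
\end{equation}
The density of a tessellation is thus the combinatorial quantity
\begin{equation}\label{eq:rhotess}
\rho=\max_{S,T}\ \frac1{|S|+|T|}\sum_bd_{k_b}\big(|I_b\cap S|,\,|J_b\cap T|\big).
\end{equation}
In particular $1/2\le\rho\le N/2$. The \emph{load} of a line is the sum of $k_b$ over the blocks that meet it. If $R$ is the largest load and $\bar R$ is the average over all $2N$ lines, then \eqref{eq:dk} gives
\begin{equation}\label{eq:load}
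\bar R/2\le\rho\le R .
\end{equation}
Either inequality can be far from tight. A single dense $\sqrt N\times\sqrt N$ block has $\bar R=1$ and $\rho=\sqrt N/2$. One row and one column of dense $1\times1$ blocks have $\rho\le1$ and $R=N$.

Finally, we call a set $\Gamma\subset[N]\times[N]$ \emph{$\rho$-sparse} if $|\Gamma\cap(S\times T)|\le\rho(|S|+|T|)$ for all $S$ and $T$. Averaging over lines shows that for such a set,
\begin{equation}\label{eq:degenerate}
\text{every nonempty $S\times T$ has a line containing at most $\lfloor2\rho\rfloor$ elements of $\Gamma$.}
\end{equation}

\section{Compressing rank-structured matrices without graph coloring}\label{sec:main}

\subsection{Exact recovery in any format}

\begin{theorem}\label{thm:exact}
Let $\cF$ be a format of density $\rho$, and let $s=\lfloor2\rho\rfloor$.
\begin{enumerate}
\item[(a)] For every algorithm that uses fewer than $\rho$ products, some $A\in\cF$ is recovered with probability zero.
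\item[(b)] There is a reconstruction rule that recovers each $A\in\cF$ with probability one from $A\Omega$ and $A^*\Psi$, where $\Omega$ and $\Psi$ are independent Gaussian matrices with $s+1$ and $s$ columns.
\end{enumerate}
\end{theorem}

\subsubsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Let $S$ and $T$ attain the maximum in \eqref{eq:rho}. The members of $\cF$ that vanish outside $S\times T$ form a set of dimension $d=\rho(|S|+|T|)$, which contains an analytic manifold of that dimension. On this set, fewer than $\rho$ products amount to $m<d$ scalar linear measurements.

We claim that on any analytic manifold of dimension $d$, a deterministic algorithm making $m<d$ adaptive linear measurements is correct only on a null set. This is clear for $m=0$. For $m>0$, let $f$ be the first measurement and consider one connected component. If $f$ is constant there, apply the claim with $m-1$. Otherwise, by analyticity, the differential of $f$ vanishes only on a closed null set. Off that set, the level sets of $f$ are analytic manifolds of dimension $d-1$, and the claim with $m-1$ applies to each. Fubini's theorem in local coordinates completes the induction. One more application of Fubini's theorem shows that a randomized algorithm succeeds with probability zero at almost every point.
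\end{proof}

\subsubsection{The upper bound}
The key step is to deform a linear space of matrices into a sparsity pattern by scaling rows and columns, as in a Gr\"obner degeneration. The scaling can be absorbed into the test matrices.

\begin{lemma}\label{lem:linear}
Let $\cL\subset\R^{N\times N}$ be a linear space with $\dim\{E(S,T):E\in\cL\}\le\rho(|S|+|T|)$ for all $S,T$, and let $s=\lfloor2\rho\rfloor$. For almost all $\Omega,\Psi\in\R^{N\times s}$, the map $E\mapsto(E\Omega,E^*\Psi)$ is injective on $\cL$.
\end{lemma}
\begin{proof}
Order the positions $(i,j)$ by the value of $Ni+j$. Gaussian elimination gives a set $\Gamma$ and a basis $\{E_{ij}:(i,j)\in\Gamma\}$ of $\cL$ in which the first nonzero entry of $E_{ij}$ is a $1$ in position $(i,j)$. The matrices $E_{ij}(S,T)$ with $(i,j)\in\Gamma\cap(S\times T)$ have distinct leading positions and so are independent. Hence $\Gamma$ is $\rho$-sparse.

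Let $V$ be an $N\times s$ Vandermonde matrix with distinct nodes. A nonzero matrix $X$ supported on $\Gamma$ has a nonzero line with at most $s$ nonzero entries, by \eqref{eq:degenerate} applied to its nonzero rows and columns. So $(XV,X^*V)\ne0$. In other words, the matrices $e_ie_j^*$, $(i,j)\in\Gamma$, have independent images under $X\mapsto(XV,X^*V)$.

Now let $D_1=\diag(t^{Ni})$ and $D_2=\diag(t^j)$. As $t\to0$, we have $t^{-Ni-j}D_1E_{ij}D_2\to e_ie_j^*$. For small $t>0$, the matrices $D_1E_{ij}D_2$ therefore have independent images too, so the choice $\Omega=D_2V$, $\Psi=D_1V$ gives an injective map on $\cL$. Some maximal minor of that map is thus a nonzero polynomial in $(\Omega,\Psi)$, and it vanishes only on a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Partition $\cF$ into semialgebraic manifolds $\cZ_1,\dots,\cZ_p$. Write $\Omega=[\Omega_0\ \,g]$, and let $\mathcal C$ consist of all isolated points of the sets
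\[
\{X\in\cZ_l:\ X\Omega_0=A\Omega_0,\ X^*\Psi=A^*\Psi\},\qquad l=1,\dots,p.
\]
The set $\mathcal C$ is finite, determined by the data, and independent of $g$. Almost surely the vectors $Xg$, $X\in\mathcal C$, are distinct. The rule returns the member of $\mathcal C$ with $Xg=Ag$.

It remains to show that $A\in\mathcal C$ almost surely. Let $A\in\cZ_l$, and let $\cL$ be the tangent space of $\cZ_l$ at $A$. If $X\mapsto X(S,T)$ has rank $r$ on $\cL$, then its composition with a suitable projection onto $\R^r$ is a submersion at $A$, whose image has interior points. So $r\le\dim\{X(S,T):X\in\cF\}\le\rho(|S|+|T|)$. By Lemma~\ref{lem:linear}, the map $X\mapsto(X\Omega_0,X^*\Psi)$ on $\cZ_l$ is almost surely an immersion at $A$. It is then injective near $A$, and $A\in\mathcal C$.
\end{proof}

\subsection{Polynomial-time compression for any tessellation}

The rule above solves a system of polynomial equations and is not efficient. For tessellations, the scaling argument can be turned into an algorithm.

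\begin{theorem}\label{thm:poly}
Consider a tessellation of density $\rho$.
\begin{enumerate}
\item[(a)] No algorithm using at most $\rho/4$ products returns, for every $A\in\cM$, a matrix $B$ with $\|A-B\|_\Fro\le\|A\|_\Fro/20$ with probability at least $1/2$.
\item[(b)] Given $0<\delta<1$ and an integer $s$ with $\lfloor2\rho\rfloor\le s\le N$, Algorithm~\ref{alg:poly} uses $4s+3$ products and runs in time polynomial in $N$ and $\log(1/\delta)$. For every $A\in\cM$, with probability at least $0.9$, it returns $B\in\cM$ with $\|A-B\|_\Fro\le\delta\|A\|_\Fro$. Its test matrices are drawn in advance from a distribution that depends only on $N$, $s$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $S,T$ attain the maximum in \eqref{eq:rhotess}. In the part of block $b$ inside $S\times T$, select up to $k_b$ rows or up to $k_b$ columns, whichever covers more entries. By \eqref{eq:dk}, this selects $n\ge\rho(|S|+|T|)/2$ entries in total. Let $A\in\cM$ be Gaussian on those entries and zero elsewhere.

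The products amount to at most $n/2$ linear measurements. Conditioned on them and on the algorithm's randomness, $A$ is Gaussian with identity covariance on an affine space of dimension $n'\ge n/2$. Hence $\|A-B\|^2_\Fro\le n/100$ has conditional probability at most $\Prob(\chi^2_{n'}\le n'/50)\le(e/50)^{n'/2}<1/4$. Also $\Prob(\|A\|_\Fro^2>4n)\le1/4$. The average success probability is therefore below $1/2$.
\end{proof}

The proof of (b) occupies the rest of this subsection. It involves a parameter $0<\eta<1$ that is chosen at the end.

\subsubsection{Recovering a sparse matrix with an unknown pattern}

\begin{lemma}\label{lem:sparse}
Let $g$ be a Gaussian vector. A polynomial-time procedure computes from $E[W\ \,g]$ and $E^*[W\ \,g]$ a matrix $\hat E$ with the following property. For each fixed $E$ and each $\rho$-sparse $\Gamma$, with probability at least $1-\eta$,
\[
\|\hat E-E\|_{\max}\le\kappa\max_{(i,j)\notin\Gamma}|E(i,j)|,\qquad\text{where }\kappa=(2/\eta)^{N^{C}} .
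\]
\end{lemma}
\begin{proof}
Start with $S=T=[N]$ and $\hat E=0$. The entries of $\hat E$ outside $S\times T$ are final, and those inside are zero. For each row in $S$ and each column in $T$, let $x\in\R^N$ be the corresponding line of $E-\hat E$. Both $W^*x$ and $g^*x$ are known. Form the candidate $\hat x=\prony(W^*x)$ and its score $|g^*(\hat x-x)|$. Choose the line with the smallest score, copy the part of its candidate inside $S\times T$ into $\hat E$, and remove the line from $S$ or $T$. Repeat until $S$ or $T$ is empty.

Each error vector $z=\hat x-x$ is determined by $E$, the line in question, and the sequence of lines chosen before. All error vectors therefore belong to a set of at most $n_0=(2N+1)^{2N}$ vectors that does not depend on $g$. Put $u=\eta/(2n_0)$. By \eqref{eq:onevector}, with probability at least $1-\eta$ they all satisfy $u\|z\|\le|g^*z|\le\|z\|/u$. In that event, the error of the chosen candidate is always at most $u^{-2}$ times the error of the best candidate.

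Let $\zeta_t$ be the larger of $\max_{(i,j)\notin\Gamma}|E(i,j)|$ and the largest error in a final entry after $t$ steps. By \eqref{eq:degenerate}, some available line $x$ is entrywise within $\zeta_t$ of a vector with at most $s$ nonzero entries. By Lemma~\ref{lem:prony}, its candidate has error $\lesssim\zeta_t$. Hence $\zeta_{t+1}\lesssim\eta^{-2}\zeta_t$, and there are fewer than $2N$ steps.
\end{proof}

\subsubsection{Scaling the rows and columns}
Set
\[
\gamma=2N^2\kappa/\eta,\qquad\beta=4\gamma^2,\qquad\Lambda=400N^3,\qquad D=\diag(\beta^{a_1},\dots,\beta^{a_N}),
\]
where the $a_i$ are independent and uniform on $\{1,\dots,\Lambda\}$. The matrix $D$ moves any fixed subspace close to a coordinate subspace. The proof combines the isolation lemma \cite{MVV} with the maximal-volume principle \cite{GT}.

\begin{lemma}\label{lem:scale}
Fix a subspace $\mathcal U\subset\R^N$ of dimension $r$, and let $P$ be the orthogonal projector onto $D\,\mathcal U$. With probability at least $1-2N/\Lambda$, there is a set $H$ of $r$ indices such that $\|Pe_i\|\le N/\beta$ for all $i\notin H$.
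\end{lemma}
\begin{proof}
Assume $r\ge1$, and let the columns of $U$ be a basis of $\mathcal U$. Give each set $H$ of $r$ indices the weight
\[
\log_\beta|\det(DU)(H,:)|=\sum_{i\in H}a_i+\log_\beta|\det U(H,:)| .
\]
For a given $i$, the largest weight of a set containing $i$ minus the largest weight of a set omitting $i$ equals $a_i+c$, where $c\in[-\infty,\infty]$ does not depend on $a_i$. This difference lies in $(-1,1)$ with probability at most $2/\Lambda$. If that happens for no $i$, then the heaviest set $H$ outweighs every other set by at least $1$.

By Cramer's rule, the entries of $DU\,((DU)(H,:))^{-1}$ outside the rows $H$ are then at most $1/\beta$ in magnitude. Every unit vector $x\in D\,\mathcal U$ thus satisfies $|x_i|\le N/\beta$ for $i\notin H$.
\end{proof}

We work with $M=DAD\in\cM$. Apply Lemma~\ref{lem:scale} to the column and row spaces of all blocks of $A$, padded with zeros. There are at most $2N^2$ such spaces, so the conclusion holds for all of them with probability at least $0.99$. Fix such a $D$. Let $H_b$ and $H_b'$ be the resulting sets of rows and columns for block $b$, and let $\Gamma$ consist of the positions $(i,j)\in I_b\times J_b$ with $i\in H_b$ or $j\in H_b'$, for all $b$.

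Since $|H_b|,|H_b'|\le k_b$, an $x\times y$ submatrix of block $b$ contains at most $d_{k_b}(x,y)$ elements of $\Gamma$. By \eqref{eq:rhotess}, $\Gamma$ is $\rho$-sparse. The algorithm does not know $\Gamma$, but it can force its error to concentrate there.

\begin{lemma}\label{lem:threshold}
Let $\|X-M\|_{\max}\le h$, and form $B$ by discarding the singular values of size at most $\gamma h$ in each block of $X$. Then every entry of $E=M-B$ outside $\Gamma$ is at most $\eta h/\kappa$ in magnitude.
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $M_b$, and let $Z=X_b-M_b$. Then $\|Z\|\le Nh$ and $\|E_b\|\le(N+\gamma)h\le2\gamma h$. A truncated SVD satisfies $B_b=X_bB_b^\dagger X_b$, so
\[
(I-P)E_b(I-Q)=-(I-P)\,ZB_b^\dagger Z\,(I-Q).
\]
As $\|B_b^\dagger\|\le1/(\gamma h)$, this matrix has norm at most $N^2h/\gamma$. Now write $E_b=PE_b+(I-P)E_bQ+(I-P)E_b(I-Q)$. For a position $(i,j)\notin\Gamma$ in block $b$,
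\[
|E(i,j)|\le(\|Pe_i\|+\|Qe_j\|)\,\|E_b\|+\frac{N^2h}{\gamma}
\le\frac{4N\gamma h}{\beta}+\frac{N^2h}{\gamma}\le\frac{2N^2h}{\gamma}=\frac{\eta h}{\kappa}.\qedhere
\]
\end{proof}

The resulting method is Algorithm~\ref{alg:poly}.

\begin{algorithm}[ht]
\caption{Compression of $A\in\cM$ from $4s+3$ products}\label{alg:poly}
\begin{algorithmic}
\State Draw $D$ and Gaussian vectors $g_0$, $g$. Set $\Omega=D[W\ \,g]$.
\State Compute $Ag_0$, $A\Omega$ and $A^*\Omega$. These give $\alpha$, $M[W\ \,g]$ and $M^*[W\ \,g]$.
\State Set $X_0=0$ and $h_0=\beta^{2\Lambda}\alpha$.
\For{$t=0,\dots,\tau-1$}
\State Form $B$ by discarding the singular values $\le\gamma h_t$ in each block of $X_t$.
\State Estimate $E=M-B$ by $\hat E$, using Lemma~\ref{lem:sparse} and the stored products.
\State Set $X_{t+1}=r_{t+1}(B+\hat E)$.
\EndFor
\State \Return $\trunc(D^{-1}X_\tau D^{-1})$.
\end{algorithmic}
\end{algorithm}

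\subsubsection{Asymptotic complexity}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
Take $\tau=\lceil\log(2000N\beta^{2\Lambda}/\delta)\rceil$. Then $\tau\le N^{O(1)}\log(2/\eta)+\log(1/\delta)$. With $\eta=(N\log(2/\delta))^{-c}$ for a large absolute constant $c$, we have $5\tau N^2\eta\le0.01$, and $\tau$ is polynomial in $N$ and $\log(1/\delta)$. Each iteration takes polynomial time, and the number of products is $2(2s+1)+1$.

Condition on $D$ as above and on $g_0$ satisfying \eqref{eq:alpha}, so that $\|M\|_{\max}\le h_0$. By Lemmas~\ref{lem:sparse} and~\ref{lem:threshold}, the map $\Phi(X,h)=B+\hat E$, whose only randomness is $g$, satisfies \eqref{eq:step}. Lemma~\ref{lem:reuse} gives $\|X_\tau-M\|_{\max}\le h_\tau$ with probability at least $0.99$. The diagonal entries of $D$ exceed $1$, so $\|D^{-1}X_\tau D^{-1}-A\|_\Fro\le Nh_\tau\le\delta\|A\|_\Fro/2$. Applying $\trunc$ at most doubles this error. The total failure probability is at most $0.04$.
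\end{proof}

\begin{remark}
The entries of $D$ have polynomially many digits, so Algorithm~\ref{alg:poly} is not suited to fixed-precision arithmetic. The lower bounds hold for test vectors of any magnitude. The algorithm takes $s$ as an input, and we do not claim that \eqref{eq:rhotess} can be evaluated in polynomial time. By \eqref{eq:load}, $s=\min(2R,N)$ is always valid.
\end{remark}

\subsection{Near-optimal approximation for any tessellation}

We now let $A$ be arbitrary, and we write $\opt=\min_{B\in\cM}\|A-B\|_\Fro$.

\begin{theorem}\label{thm:approx}
Consider a tessellation with density $\rho$ and largest load $R$. Given $w=\min\{R,\rho\log N\}$ and $0<\varepsilon,\delta<1$, Algorithm~\ref{alg:approx} uses
\[
O\Big(w\big(\log N+\log\log(2/\delta)+\varepsilon^{-2}\big)\Big)
\]
products with independent Gaussian vectors, and runs in time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$. For every $A\in\R^{N\times N}$, with probability at least $0.9$, it returns $B\in\cM$ with
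\[
\|A-B\|_\Fro\le(1+\varepsilon)\,\opt+\delta\|A\|_\Fro .
\]
\end{theorem}

By Theorem~\ref{thm:poly}(a), for fixed $\varepsilon$ and $2^{-N}\le\delta\le1/20$ this count is within a factor $O(\log^2N)$ of the minimum for every tessellation. The factor is $O(\log N)$ when $R=O(\rho)$.

\subsubsection{Estimating a submatrix from a global sketch}
Let $E$ be a fixed matrix, let $q=2^p$ with $p\ge1$, and let $\Omega,\Psi,\Omega',\Psi'$ be independent $N\times q$ Gaussian matrices. A submatrix $E(I,J)$ has two unbiased estimates,
\[
X^{\rm r}=\tfrac1q\,(E\Omega)(I,:)\,\Omega(J,:)^*,\qquad
X^{\rm l}=\tfrac1q\,\Psi(I,:)\,(E^*\Psi)(J,:)^* .
\]
The error of each grows with the dimensions of the submatrix. However, $X^{\rm r}$ is accurate along left directions in which $E(I,:)$ is small, and $X^{\rm l}$ is accurate along right directions in which $E(:,J)$ is small. We use $\Omega'$ and $\Psi'$ to find those directions, and then splice the two estimates.

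For $0\le l\le p$, let $P_l$ be the orthogonal projector onto the leading $\min(2^l-1,|I|)$ left singular vectors of $(E\Omega')(I,:)$, and let $P_{p+1}$ be the identity. Define $Q_l$ in the same way from $(E^*\Psi')(J,:)$. With $\bar P_l=P_l-P_{l-1}$ and $\bar Q_l=Q_l-Q_{l-1}$, set
\begin{equation}\label{eq:splice}
\hat E_{I,J}=\sum_{l=1}^{p+1}\Big(\bar P_l\,X^{\rm r}\,Q_{\min(l,p)}+P_{l-1}\,X^{\rm l}\,\bar Q_l\Big).
\end{equation}
The following bound involves no dimension. It is an analogue for submatrices of the coordinate estimate of CountSketch \cite{CCF}.

\begin{lemma}\label{lem:point}
For all $I$ and $J$,
\[
\E\|\hat E_{I,J}-E(I,J)\|^2\le\frac Cq\Big(\|E(I,:)\|_\Fro^2+\|E(:,J)\|_\Fro^2\Big).
\]
\end{lemma}
\begin{proof}
If both estimates in \eqref{eq:splice} are replaced by $E(I,J)$, the sum becomes $E(I,J)-\bar P_{p+1}E(I,J)\bar Q_{p+1}$. The error is therefore $Z^{\rm r}+Z^{\rm l}-\bar P_{p+1}E(I,J)\bar Q_{p+1}$, where
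\[
Z^{\rm r}=\sum_{l=1}^{p+1}\bar P_l\,F\,\Delta(:,J)\,Q_{\min(l,p)},\qquad F=E(I,:),\qquad\Delta=\Omega\Omega^*/q-I,
\]
and $Z^{\rm l}$ is the corresponding sum for $X^{\rm l}$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $G=F\Omega'\Omega'^*F^*/q$, padded with zeros. Let $\xi$ be as in Lemma~\ref{lem:gauss}(b) for $\Omega'$. Then $\|\bar P_lF\|^2\le2\theta_{2^{l-1}}+\xi$. The terms of $Z^{\rm r}$ have orthogonal ranges, so $\|Z^{\rm r}\|^2$ is at most the sum of their squared norms. Conditioned on $\Omega'$ and $\Psi'$, Lemma~\ref{lem:gauss}(a) gives
\[
\E\|Z^{\rm r}\|^2\le\frac Cq\sum_{l=1}^{p+1}\Big(2^l(2\theta_{2^{l-1}}+\xi)+\|\bar P_lF\|^2_\Fro\Big)
\le\frac Cq\big(8\tr G+4q\xi+\|F\|_\Fro^2\big).
\]
Here we used $\sum_l2^l\theta_{2^{l-1}}\le4\sum_a\theta_a$, which holds because the $\theta_a$ decrease. Also
\[
\|\bar P_{p+1}E(I,J)\bar Q_{p+1}\|^2\le2\theta_q+\xi\le2\tr G/q+\xi .
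\]
Since $\E\tr G=\|F\|_\Fro^2$ and $\E\xi\le C\|F\|^2_\Fro/q$, both bounds have expectation $O(\|F\|_\Fro^2/q)$. The same argument applied to $(Z^{\rm l})^*$ gives $\E\|Z^{\rm l}\|^2=O(\|E(:,J)\|_\Fro^2/q)$.
\end{proof}

\subsubsection{Estimating all blocks at once}
Let $\|Z\|_{(k)}$ be the largest Frobenius inner product $\langle Z,H\rangle$ over matrices $H$ of rank at most $2k$ with $\|H\|_\Fro\le1$. Then $\|Z\|_{(k)}^2\le\min(2k\|Z\|^2,\|Z\|_\Fro^2)$. For an $N\times N$ matrix $Z$, define $\nu(Z)^2=\sum_b\|Z_b\|^2_{(k_b)}$.

\begin{lemma}\label{lem:all}
Let $E$ be fixed and let $q\ge\max(w,2)$ be a power of two. From $O(q)$ Gaussian products with $E$ and $E^*$, one can compute $\hat E$ with $\E\,\nu(\hat E-E)^2\le Cw\|E\|_\Fro^2/q$.
\end{lemma}
\begin{proof}
If $w=R$, apply \eqref{eq:splice} to every block, with the same test matrices. The claim follows from Lemma~\ref{lem:point}, because
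\[
\sum_bk_b\big(\|E(I_b,:)\|_\Fro^2+\|E(:,J_b)\|_\Fro^2\big)\le2R\|E\|_\Fro^2 .
\]

Now let $w=\rho\log N$. We may assume $E\ne0$, since otherwise all samples vanish and we return zero. With $O(\log N)=O(q)$ further Gaussian products, estimate the squared norms of all lines of $E$. By the chi-square tail bound, all estimates are correct within a factor $2$ with probability at least $1-N^{-4}$. Double the estimates, raise each to at least $1/N$ times the largest, and round up to a power of two. Call the results \emph{weights}. They take $O(\log N)$ distinct values. When the estimates are correct, each weight bounds the squared norm of its line, and the weights sum to $O(\|E\|_\Fro^2)$. We first treat this case.

Let $S_\lambda$ be the set of rows of weight $\lambda$, and $T_\mu$ the set of columns of weight $\mu$. Cut each block into the pieces $(I_b\cap S_\lambda)\times(J_b\cap T_\mu)$. Submatrices of a matrix of rank $2k$ have rank at most $2k$. So, by the Cauchy--Schwarz inequality, $\|\cdot\|^2_{(k)}$ of a block is at most the sum of $\|\cdot\|^2_{(k)}$ over its pieces.

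Consider a piece of size $x\times y$ in a block with $k=k_b$. A direct computation of variances shows that $X^{\rm r}$ and $X^{\rm l}$ have expected squared Frobenius errors at most $2xy\lambda/q$ and $2xy\mu/q$. By Lemma~\ref{lem:point}, the estimate \eqref{eq:splice} has expected squared error at most $Ck(x\lambda+y\mu)/q$ in $\|\cdot\|_{(k)}$. We use whichever of the three has the smallest bound. The piece then contributes $O(c_b/q)$, where
\[
c_b=\min\{k(x\lambda+y\mu),\ xy\lambda,\ xy\mu\}.
\]

Fix $\lambda\ge\mu$; the other case is symmetric. Form a random set $T$ by keeping each element of $T_\mu$ independently with probability $\mu/\lambda$. Then $Y=|J_b\cap T|$ is binomial with mean $\bar y=y\mu/\lambda$, and $\E\min(k,Y)\ge\frac12\min(k,\bar y)$. Indeed, for $k\ge1$ and $\bar y\le k$ this follows from $\min(k,Y)\ge Y-Y^2/(4k)$ and $\E Y^2\le2k\bar y$, and for $\bar y>k$ it follows by monotonicity in the sampling probability. With \eqref{eq:dk}, we get
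\[
c_b/\lambda=\min\{k(x+\bar y),\,x\bar y\}\le x\min(k,\bar y)+\bar y\min(k,x)\le3\,\E\,d_k(x,Y).
\]
Summing over $b$ and applying \eqref{eq:rhotess} to $S_\lambda\times T$ yields
\[
\sum_bc_b\le3\lambda\rho\,(|S_\lambda|+\E|T|)=3\rho\,(\lambda|S_\lambda|+\mu|T_\mu|).
\]
The sum of the right side over all pairs $(\lambda,\mu)$ is $O(\rho\log N)\|E\|_\Fro^2$, as required.

If the norm estimates are incorrect, each of the at most $N^2$ pieces still contributes $O(N\|E\|_\Fro^2/q)$ in conditional expectation, whichever estimate is used. This event has probability at most $N^{-4}$, so it adds $O(\|E\|_\Fro^2/q)$ to the total.
\end{proof}

\subsubsection{Refining an approximation}
One \emph{round} with parameter $q$ takes a matrix $X$, estimates $E=A-X$ by Lemma~\ref{lem:all}, and returns $B=\trunc(X+\hat E)$. This is a form of singular value projection \cite{JMD}. Products with $E$ are obtained from products with $A$ by subtraction, so all products with $A$ can be computed in advance.

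Let $Z=\hat E-E$, so that $X+\hat E=A+Z$, and let $A^\circ=\trunc(A)$. Expanding $\|A+Z-B\|^2_\Fro\le\|A+Z-A^\circ\|^2_\Fro$ gives
\[
\|A-B\|_\Fro^2-\opt^2\le2\langle Z,B-A^\circ\rangle\le2\nu(Z)\,\|B-A^\circ\|_\Fro\le2\nu(Z)\big(\|A-B\|_\Fro+\opt\big).
\]
Therefore
\begin{equation}\label{eq:round}
\|A-B\|_\Fro\le\opt+2\nu(Z).
\end{equation}
By Lemma~\ref{lem:all}, there is $q_0=O(w)$ for which $2\E\nu(Z)\le\frac12\|A-X\|_\Fro$. If $\Phi_n(X)$ denotes the result of $n$ independent rounds with parameter $q_0$, then for every fixed $X$,
\begin{equation}\label{eq:rounds}
\E\|A-\Phi_n(X)\|_\Fro\le2\,\opt+2^{-n}\|A-X\|_\Fro .
\end{equation}
Algorithm~\ref{alg:approx} reuses one realization of $\Phi_n$ to get close to $A$, and then finishes with new samples.

\begin{algorithm}[ht]
\caption{Near-optimal approximation of an arbitrary matrix}\label{alg:approx}
\begin{algorithmic}
\State Set $\tau=\lceil\log(N/\delta)\rceil$, $\eta=1/(500\tau N^2)$ and $n=\lceil\log(2N/\eta^2)\rceil$.
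\State Set $X_0=0$ and $h_0=\alpha$. Draw the test matrices that define $\Phi_n$.
\For{$t=0,\dots,\tau-1$}
\State Set $X_{t+1}=r_{t+1}(\Phi_n(X_t))$.
\EndFor
\State Draw a Gaussian vector $g$, and select the $X_t$ that minimizes $\|Ag-X_tg\|$.
\State Apply $O(\log(N\tau))$ rounds with parameter $q_0$ and new test matrices.
\State \Return the result of one last round with parameter $O(w/\varepsilon^2)$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Asymptotic complexity}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The algorithm uses $O(w\log(N\tau)+w/\varepsilon^2)$ products, which is the stated count, and every step takes polynomial time.

Condition on $g_0$ satisfying \eqref{eq:alpha}. Let $\tau'$ be the first $t\le\tau$ with $h_t<4\,\opt/\eta^2$, or $\tau$ if there is none. For $t<\tau'$ and $\|X-A\|_{\max}\le h_t$, the right side of \eqref{eq:rounds} is at most $\eta^2h_t$. So \eqref{eq:step} holds with $M=A$, by Markov's inequality. Lemma~\ref{lem:reuse}, applied to the first $\tau'$ steps, shows that with probability at least $0.99$,
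\[
\|A-X_{\tau'}\|_\Fro\le Nh_{\tau'}\le4N\eta^{-2}\,\opt+1000\,\delta\|A\|_\Fro .
\]
By \eqref{eq:onevector}, with probability at least $0.98$ the selected matrix has Frobenius error at most $1000\sqrt N(\tau+1)$ times that of $X_{\tau'}$. Its error is then at most $(N\tau)^{O(1)}(\opt+\delta\|A\|_\Fro)$.

Condition on these events. By \eqref{eq:rounds}, the next $O(\log(N\tau))$ rounds reduce the expected error to at most $3\,\opt+\delta\|A\|_\Fro$. By Lemma~\ref{lem:all}, the last round can be given a parameter $O(w/\varepsilon^2)$ such that $2\E\nu(Z)\le\frac{\varepsilon}{300}(3\,\opt+\delta\|A\|_\Fro)$. With probability at least $0.99$ we then have $2\nu(Z)\le\varepsilon\,\opt+\delta\|A\|_\Fro$, and \eqref{eq:round} gives the result. The total failure probability is at most $0.06$.
\end{proof}

\begin{remark}\label{rem:fast}
At moderate accuracy the rounding can be omitted. Running $\lceil\log(1/\delta)\rceil$ rounds from $X=0$, followed by the last round, gives the same guarantee with $O(w(\log(1/\delta)+\varepsilon^{-2}))$ products. When $w=R$, each estimate \eqref{eq:splice} has rank at most $2q$ and can be kept in factored form. A round then costs $O(NRq^2)$ operations, which is quasilinear in $N$ for $\mathcal H^1$ matrices of bounded rank.
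\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Uniform trees}
Consider the $\mathcal H^1$ tessellation of \cite{LM} on a fully populated tree of depth $L\ge2$ in a fixed dimension $d$. Let the admissible blocks have rank $k$, and let each leaf hold $m$ points, with $k\le m=O(k)$. Every load lies between $k(L-1)$ and $(6^d-3^d)kL+3^dm$, so $\rho=\Theta(kL)$ by \eqref{eq:load}. The counts of \cite{LLY,LM} thus have the optimal order on these trees.

For an arbitrary matrix and $\delta=2^{-N}$, Theorem~\ref{thm:approx} gives a near-optimal strongly admissible $\mathcal H^1$ approximation from $O(k\log^2N+k\varepsilon^{-2}\log N)$ products. The same count holds for HODLR matrices, where \cite{Chen} uses $O(k\varepsilon^{-3}\log^4N)$.

\subsection{A tessellation on which coloring is inefficient}
In the method of \cite{LM}, a test matrix that samples block $b$ is random on the indices $J_b$. It must vanish on $J_{b'}$ for every other block $b'$ that shares a row with $b$ and has not yet been subtracted. Two blocks that share a row therefore cannot be sampled by the same test matrix, whatever the order of peeling. The same holds for products with $A^*$ and blocks that share a column.

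For $t\ge2$, index $t^2$ blocks of rank one by the points of $[t]\times[t]$. Create one row for each pair of blocks with the same first coordinate, and one column for each pair with the same second coordinate. Then $N=t^2(t-1)/2$. Let $I_b$ and $J_b$ consist of the pairs that contain $b$. Two distinct blocks never share both a row and a column, so the blocks are disjoint. The remaining entries form $1\times1$ blocks of rank zero.

A test matrix for either $A$ or $A^*$ can sample at most $t$ of the $t^2$ blocks. Every coloring therefore needs at least $t>N^{1/3}$ test matrices. On the other hand, every line has load $2$, so $\rho\le2$. For every $t$, nine Gaussian products determine the matrix by Theorem~\ref{thm:exact}, and Algorithm~\ref{alg:poly} needs at most $19$.

\section{Conclusions}
The density $\rho$ determines the number of matrix-vector products needed to recover a matrix in any rank-structured format, up to an absolute constant. For every tessellation, this order is attained in polynomial time by test matrices that depend on the tessellation only through $\rho$. Gaussian test matrices give near-optimal approximations of arbitrary matrices at a cost within polylogarithmic factors of the minimum.

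The results are theoretical, and the algorithms have not been tested numerically. Two questions remain open. The first is whether the logarithmic factors and the additive term in Theorem~\ref{thm:approx} can be removed. The second is which formats with overlapping rank constraints admit a polynomial-time version of Theorem~\ref{thm:exact}.

\begin{thebibliography}{99}\small
\bibitem{Aquery} N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson, \emph{Query efficient structured matrix learning}, arXiv:2507.19290, 2025.
\bibitem{Afixed} N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco and C. Musco, \emph{Fixed-sparsity matrix approximation from matrix-vector products}, SIAM J. Matrix Anal. Appl., 47 (2026).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton, \emph{Finding frequent items in data streams}, Proc. ICALP, 2002.
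\bibitem{Chen} T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco and D. Persson, \emph{Near-optimal hierarchical matrix approximation from matrix-vector products}, Proc. SODA, 2025; arXiv:2407.04686.
\bibitem{GGU} F. Gesmundo, A. Grosdos and A. Uschmajew, \emph{Identifiability through special linear measurements}, arXiv:2505.24328, 2025.
\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math., 280 (2001).
\bibitem{HT} D. Halikias and A. Townsend, \emph{Structured matrix recovery from matrix-vector products}, arXiv:2212.09841, 2022.
\bibitem{HK} W. M. Hoza and A. R. Klivans, \emph{Preserving randomness for adaptive algorithms}, Proc. APPROX/RANDOM, 2018.
\bibitem{JMD} P. Jain, R. Meka and I. S. Dhillon, \emph{Guaranteed rank minimization via singular value projection}, Proc. NIPS, 2010.
\bibitem{KL} V. Koltchinskii and K. Lounici, \emph{Concentration inequalities and moment bounds for sample covariance operators}, Bernoulli, 23 (2017).
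\bibitem{LM} J. Levitt and P.-G. Martinsson, \emph{Randomized compression of rank-structured matrices accelerated with graph coloring}, arXiv:2205.03406, 2022.
\bibitem{LMhbs} J. Levitt and P.-G. Martinsson, \emph{Linear-complexity black-box randomized compression of rank-structured matrices}, SIAM J. Sci. Comput., 46 (2024).
\bibitem{LLY} L. Lin, J. Lu and L. Ying, \emph{Fast construction of hierarchical matrix representation from matrix-vector multiplication}, J. Comput. Phys., 230 (2011).
\bibitem{MVV} K. Mulmuley, U. V. Vazirani and V. V. Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica, 7 (1987).
\bibitem{MR} C. Musco and I. Ramesh, \emph{Nearly instance optimal sparse matrix approximation from matrix-vector products}, arXiv:2606.12179, 2026.
\bibitem{SZ} M. Saks and S. Zhou, \emph{$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$}, J. Comput. System Sci., 58 (1999).
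\bibitem{Y} A. Yesypenko, \emph{Quasi-optimal randomized recovery of $\mathcal H^2$ matrices}, arXiv:2610.04574, 2026.
\end{thebibliography}

\end{document}
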